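\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Tht}{\boldsymbol{\Theta}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
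\newtheorem{lem}{Lemma}[section]

\title{\Large\textbf{SVD shape densities via Gaussian moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the zonal polynomial series of
D\'{\i}az-Garc\'{\i}a and Caro-Lopera for the SVD reflection shape density under a
noncentral, non isotropic elliptical model. The series follows from the equality of
two Gaussian means. This one comparison replaces the Jacobian of the matrix
factorisation, the integration over the Stiefel manifold and James's integral. The
formula printed in 2010 has an incorrect radial exponent and an incorrect base
measure; the corrected formula is proved for all dimensions and all values of the
parameters. Explicit coordinates, the central case and the Kotz models are obtained
as corollaries.
\end{abstract}

\section{Introduction}\label{sec:intro}

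Exact shape distributions have been derived through the QR decomposition
(\citet{GM93}, \citet{DCqr}), the SVD (\citet{G91}, \citet{DGM97}, \citet{DCsvd},
\citet{DC12}) and the pseudo-Wishart matrix (\citet{DCpw}). Our subject is the main
result of \citet{DCsvd}, their Theorem 3.1, which expands the elliptical SVD reflection
shape density in zonal polynomials. We call that paper DC. All our comments on it
refer to the arXiv text of March 2010.

The proof in DC factorises the landmark matrix, inserts the Jacobian, and expands the
generator in a power series. It then transfers an integral from a Stiefel manifold to
the orthogonal group, and evaluates it by the formula of \citet[eq.~(22)]{J64}. The
shortest derivation of the series that we know, that of \citet{DCqr} in QR
coordinates, takes the same steps.

Here the landmark matrix $\bY$ is not factorised. We check that two polynomials in
$\bY$ have the same mean under a family of centred Gaussian laws, and conclude that
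either can replace the other in any integral against a function of $\bY\bY'$. Making
this replacement in the Taylor series of the generator gives the density. About zonal
polynomials we use only their definition and normalisation, and the one other result
quoted in the proof is the uniqueness of Laplace transforms.

The ingredients are classical. Lemma \ref{lem:mean} is a form of the Laplace integral
of \citet{C63}; it is proved below by the usual triangular argument, as in
\citet{FK94}. \citet{T84} develops zonal polynomials from such Wishart expectations,
and the use of Laplace transforms to identify noncentral laws goes back to \citet{H55};
see \citet{LM18} for singular laws. Lemma \ref{lem:swap} is an integrated form of
James's formula, and its closest antecedents are the derivations of that formula in
\citet[Section 7.4]{M82} and \citet{T84}. The simplification consists in making the
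comparison directly on the space of landmark matrices. There it takes a few lines, and
it is all that the shape density needs.

The statement in DC has to be corrected. Its radial power $r^{m+n+2t-1}$ must be
$r^{M+2t-1}$, where $M=(N-1)K$, as it is in \citet{DCqr}. Its parameter-free factor
must be replaced by the measure $\nu$ below, and $\bW'\bW$ must be read as $\bW\bW'$.
We show that the printed formula is false whenever $K\geq2$.

Section \ref{sec:size} contains the replacement principle and the size-and-shape
density, and section \ref{sec:shape} completes the proof of the main theorem. The
remaining sections are complements. Section \ref{sec:coord} writes the base measures
in SVD coordinates, section \ref{sec:central} treats the central case and justifies
the corrections, and section \ref{sec:models} checks convergence for the usual models.

\section{Replacement principle and SVD size-and-shape density}\label{sec:size}

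Let $\bX:N\times K$ be an elliptical matrix of $N$ landmarks in $K$ dimensions, with
location $\bmu_{\bX}$ and positive definite scale matrices $\Sig_{\bX}:N\times N$ and
$\Tht:K\times K$. Let $\bL:(N-1)\times N$ be a sub Helmert matrix. Following DC, put
$$
  \bY=\bL\bX\Tht^{-1/2},\quad \bmu=\bL\bmu_{\bX},\quad \Sig=\bL\Sig_{\bX}\bL',\quad
  \Om=\Sig^{-1}\bmu\Tht^{-1}\bmu',
$$
and $M=(N-1)K$, $n=\min(N-1,K)$. We also write
$$
  \bS=\bY\bY',\qquad \bA=\Sig^{-1}\bmu\Tht^{-1/2},\qquad \omega=\tr\Om .
$$
If $h$ denotes the generator of $\bY$, then the density of $\bY$ is
\begin{equation}\label{eq:model}
  |\Sig|^{-K/2}\,h(y-x),\qquad\mbox{where}\quad
  y=\tr\Sig^{-1}\bS+\omega,\quad x=2\tr\bA'\bY .
\end{equation}
As in DC, the generator is supposed to be represented by its Taylor series:
\begin{equation}\label{eq:taylor}
  h(y+v)=\sum_{j=0}^{\infty}\frac{h^{(j)}(y)}{j!}\,v^{j},\qquad |v|<y .
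\end{equation}

Let $\bY=\bV'\bD\bH$ be the nonsingular part of the SVD. Here
$\bD=\diag(D_1,\ldots,D_n)$, with $D_1>\cdots>D_n>0$ almost everywhere, and
$\bV\in\mathcal{V}_{n,N-1}$, $\bH\in\mathcal{V}_{n,K}$ have orthonormal rows. The
reflection size-and-shape and the reflection shape are
$$
  \bR'=\bV'\bD,\qquad \bW=\bR'/r,\qquad\mbox{where}\quad r=\|\bY\|=(\tr\bS)^{1/2}.
$$
The signs of the rows of $\bV$ are arbitrary. We choose them by independent fair
coins, so that $\bV$ ranges over the whole Stiefel manifold. Apart from these signs,
$\bR$ is equivalent to $\bR'\bR=\bS$, and $\bW$ to $\bW\bW'=\bS/\tr\bS$. It therefore
suffices to find the laws of these two symmetric matrices.

Write $\bY=r\bU$, so that $(d\bY)=r^{M-1}dr\,(d\bU)$. Here
$(d\bU)=J(\bu)(d\bu)$ is surface measure on the unit sphere of $\mathbb{R}^{M}$, with
polar angles $\bu$. Our base measures are the image $\lambda$ of $(d\bY)$ under
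$\bY\mapsto\bR$, and the image $\nu$ of $(d\bU)$ under $\bU\mapsto\bW$. Thus $\nu$ is
the uniform shape measure, with total mass $2\pi^{M/2}/\Gamma[M/2]$. Neither measure
depends on the parameters or on $h$.

Next we recall the definition of the zonal polynomials. Throughout,
$\kappa=(k_1,\ldots,k_K)$ runs over the partitions of $t$ into at most $K$ parts,
$k_{K+1}=0$, and $(c)_\kappa=\prod_{j}(c-\frac{j-1}{2})_{k_j}$, with
$(c)_k=c(c+1)\cdots(c+k-1)$. For a symmetric $\bB:K\times K$ with leading $i\times i$
blocks $\bB_{[i]}$, and $\bQ$ uniform on $\mathcal{O}(K)$,
\begin{equation}\label{eq:zonal}
  \Delta_\kappa(\bB)=\prod_{i=1}^{K}|\bB_{[i]}|^{k_i-k_{i+1}},\qquad
  C_\kappa(\bB)=c_\kappa\,\E\,\Delta_\kappa(\bQ\bB\bQ').
\end{equation}
The constants $c_\kappa>0$ are normalised so that
\begin{equation}\label{eq:norm}
  \sum_\kappa C_\kappa(\bB)=(\tr\bB)^{t};
\end{equation}
see \citet[Chapter XI]{FK94} or \citet[Section 4.1]{LM18}. As usual, $C_\kappa$ is
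read as a function of the nonzero eigenvalues of its argument. Since
$\bA\bA'=\Om\Sig^{-1}$, we may define
$$
  P_t(\bS)=\sum_\kappa\frac{C_\kappa(\Om\Sig^{-1}\bS)}{t!\,(\frac12K)_\kappa}
          =\sum_\kappa\frac{C_\kappa(\bA'\bS\bA)}{t!\,(\frac12K)_\kappa}.
$$
By (\ref{eq:zonal}), $P_t$ is homogeneous of degree $t$, and it is nonnegative on
positive semidefinite matrices.

\begin{lem}\label{lem:mean}
Let $\bG:K\times K$ have independent standard normal entries. For every
$\bT:K\times K$,
$$
  \E\,C_\kappa(\bT\bG\bG'\bT')=2^{t}(\tfrac12K)_\kappa\,C_\kappa(\bT\bT').
$$
\end{lem}

\begin{proof}
It is enough to prove this with $\Delta_\kappa$ in place of $C_\kappa$, for we can then
replace $\bT$ by $\bQ\bT$ and average. Every $\bT$ is a lower triangular matrix times
an orthogonal one, and the orthogonal factor changes neither $\bT\bT'$ nor the law of
$\bT\bG$. So let $\bT$ be lower triangular. Then the leading blocks multiply, and
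$$
  \Delta_\kappa(\bT\bG\bG'\bT')=\Delta_\kappa(\bT\bT')\,\Delta_\kappa(\bG\bG').
$$
Now $|(\bG\bG')_{[i]}|=\xi_1\cdots\xi_i$, where $\xi_j$ is the squared distance from
row $j$ of $\bG$ to the span of the earlier rows. Given those rows, $\xi_j$ is
$\chi^2_{K-j+1}$. Hence
$\E\,\Delta_\kappa(\bG\bG')=\prod_j\E\,\xi_j^{k_j}=2^{t}(\frac12K)_\kappa$.
\end{proof}

The replacement principle is the following.

\begin{lem}\label{lem:swap}
For every integer $t\geq0$ and every Borel function $\varphi\geq0$,
\begin{equation}\label{eq:swap}
  \int\varphi(\bS)\,\frac{x^{2t}}{(2t)!}\,(d\bY)=\int\varphi(\bS)\,P_t(\bS)\,(d\bY).
\end{equation}
\end{lem}

\begin{proof}
Give $\bY$ independent $\mathcal{N}(\mathbf{0},\Lam)$ columns, with $\Lam$ positive
definite, and put $\bB=\bA'\Lam\bA$. Then $x\sim\mathcal{N}(0,4\tr\bB)$, and $\bA'\bY$
is distributed as $\bB^{1/2}\bG$. By (\ref{eq:norm}) and Lemma \ref{lem:mean},
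$$
  \E\,\frac{x^{2t}}{(2t)!}=\frac{(2\tr\bB)^{t}}{t!}
  =\frac{2^{t}}{t!}\sum_\kappa C_\kappa(\bB)=\E\,P_t(\bS).
$$
This is (\ref{eq:swap}) for $\varphi(\bS)=\exp(-\frac12\tr\Lam^{-1}\bS)$. So the two
sides of (\ref{eq:swap}) define positive measures on the space of symmetric matrices
whose Laplace transforms are finite and equal on a nonempty open set. Such measures
coincide.
\end{proof}

\begin{thm}\label{th:size}
Under (\ref{eq:model}) and (\ref{eq:taylor}), the SVD reflection size-and-shape has
the law $dF_{\bR}(\bR)=g(\bR'\bR)\,\lambda(d\bR)$, where
$$
  g(\bS)=\frac{1}{|\Sig|^{K/2}}\sum_{t=0}^{\infty}
  h^{(2t)}\!\left[\tr\Sig^{-1}\bS+\tr\Om\right]P_t(\bS).
$$
The series converges absolutely almost everywhere.
\end{thm}

\begin{proof}
The substitution $\bY\mapsto-\bY$ fixes $\bS$ and $y$ and reverses the sign of $x$.
Using this, then (\ref{eq:taylor}), and then Lemma \ref{lem:swap}, we get
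\begin{align*}
  |\Sig|^{K/2}\,\E\,\varphi(\bS)
  &=\int\varphi(\bS)\,\frac{h(y-x)+h(y+x)}{2}\,(d\bY)\\
  &=\sum_{t=0}^{\infty}\int\varphi(\bS)\,h^{(2t)}(y)\,\frac{x^{2t}}{(2t)!}\,(d\bY)\\
  &=\sum_{t=0}^{\infty}\int\varphi(\bS)\,h^{(2t)}(y)\,P_t(\bS)\,(d\bY)
   =|\Sig|^{K/2}\int\varphi(\bS)\,g(\bS)\,(d\bY).
\end{align*}
To justify the interchanges, put $b=2(\omega\tr\Sig^{-1}\bS)^{1/2}$. Then $|x|\leq b$
by the Cauchy--Schwarz inequality, and $b<y$ off the null set
$\tr\Sig^{-1}\bS=\omega$. Hence, as $c\to\infty$, the sets
$$
  \mathcal{A}_c=\Big\{\bS:\ b<y,\ \ \tr\bS\leq c,\ \
  \sum_t|h^{(2t)}(y)|\,b^{2t}/(2t)!\leq c\Big\}
$$
increase to a set that contains $\bY\bY'$ for almost every $\bY$. So it suffices to
take for $\varphi$ the indicator of a Borel subset of some $\mathcal{A}_c$. With
$|h^{(2t)}|$ in place of $h^{(2t)}$, the two sums of integrals above are equal by Lemma
\ref{lem:swap}, and are at most $c$ times the volume of the ball $\|\bY\|^2\leq c$.
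Thus Fubini's theorem applies, and Lemma \ref{lem:swap} may be used on the positive and
negative parts of $\varphi(\bS)h^{(2t)}(y)$.
\end{proof}

\section{Reflection shape density}\label{sec:shape}

Integrating out the size gives the main theorem.

\begin{thm}\label{th:shape}
Under (\ref{eq:model}) and (\ref{eq:taylor}), for any $N\geq2$, $K\geq1$, $\bmu$,
$\Sig$ and $\Tht$, the SVD reflection shape has the law
\begin{align}
  dF_{\bW}(\bW)={}&\frac{\nu(d\bW)}{|\Sig|^{K/2}}\sum_{t=0}^{\infty}\sum_\kappa
  \frac{C_\kappa(\Om\Sig^{-1}\bW\bW')}{t!\,(\frac12K)_\kappa}\nonumber\\
  &\times\int_0^\infty r^{M+2t-1}\,
  h^{(2t)}\!\left[r^{2}\tr\Sig^{-1}\bW\bW'+\tr\Om\right]dr \label{eq:shape}
\end{align}
wherever the right side converges absolutely, that is, with $|h^{(2t)}|$ in place of
$h^{(2t)}$. If the sum over $t$ is taken inside the integral, the formula holds with no
convergence condition.
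\end{thm}

\begin{proof}
By Theorem \ref{th:size} and polar coordinates, for Borel $\varphi\geq0$,
\begin{align*}
  \E\,\varphi(\bW\bW')&=\int\varphi(\bS/\tr\bS)\,g(\bS)\,(d\bY)\\
  &=\int\varphi(\bU\bU')\int_0^\infty r^{M-1}g(r^{2}\bU\bU')\,dr\,(d\bU).
\end{align*}
So the density of $\bW$ with respect to $\nu$ is
$\int_0^\infty r^{M-1}g(r^{2}\bW\bW')\,dr$. Since $P_t(r^{2}\bS)=r^{2t}P_t(\bS)$, this
is (\ref{eq:shape}) with the sum inside the integral. Under absolute convergence,
Fubini's theorem takes the sum outside.
\end{proof}

The Taylor expansion and the termwise radial integration are both used without comment
in DC, and neither is automatic. If $h$ vanishes on $(1,\infty)$, as in the Pearson
type II model, and $\omega>1$, then every term of (\ref{eq:shape}) is zero. If $h(y)$
is proportional to $e^{-y}(2+\sin e^{y})$, then (\ref{eq:taylor}) holds, but $h''(y)$
is proportional to $e^{y}\sin e^{y}+O(1)$ and the radial integrand for $t=1$ is not
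integrable. Section \ref{sec:models} verifies both conditions for the usual analytic
generators.

\section{Distributions in SVD coordinates}\label{sec:coord}

Likelihood inference does not require a coordinate expression for $\lambda$ or $\nu$.
We give one so that every constant is explicit, and in order to recover Theorem 2.1 of
DC. This is the only place where the Jacobian of the SVD appears. The result is known
(\citet{DGM97}), and the calculation is the standard one (compare \citet{ER05}).

Let $(\bV d\bV')$ be the invariant measure on $\mathcal{V}_{n,p}$ whose volume element
at $(\bI_n\ \mathbf{0})$ is $\prod_{i\leq n,\,i<j\leq p}dV_{ij}$. Its total mass is
$2^{n}\pi^{np/2}/\Gamma_n[p/2]$, where $\Gamma_n$ is the multivariate gamma function
\citep[Theorem 2.1.15]{M82}. Put $\ell_i=D_i/r$, so that
$\bW=\bV'\diag(\ell_1,\ldots,\ell_n)$. Let $(d\boldsymbol{\ell})$ be surface measure
on the part $\ell_1>\cdots>\ell_n>0$ of the unit sphere of $\mathbb{R}^n$ (a unit mass
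if $n=1$), and define
$$
  w(D_1,\ldots,D_n)=\frac{\pi^{nK/2}}{\Gamma_n[K/2]}\prod_{i=1}^{n}D_i^{N-1+K-2n}
  \prod_{i<j}(D_i^{2}-D_j^{2}).
$$

\begin{cor}\label{cor:coord}
The base measures are
$$
  \lambda(d\bR)=w(\bD)\,(d\bD)(\bV d\bV'),\qquad
  \nu(d\bW)=w(\boldsymbol{\ell})\,(d\boldsymbol{\ell})(\bV d\bV').
$$
In particular, the joint density of $(\bV,\bD)$ is $w(\bD)\,g(\bV'\bD^{2}\bV)$, which
is Theorem 2.1 of DC.
\end{cor}

\begin{proof}
The map $(\bV,\bD,\bH)\mapsto\bV'\bD\bH$ is $2^{n}$ to one onto a set of full measure.
By invariance, its Jacobian can be computed at $\bV=(\bI_n\ \mathbf{0})$,
$\bH=(\bI_n\ \mathbf{0})$, where the leading $n\times n$ blocks of $d\bV$ and $d\bH$
are skew symmetric. There $dY_{ii}=dD_i$. For $i<j\leq n$,
$$
  dY_{ij}=D_i\,dH_{ij}-D_j\,dV_{ij},\qquad dY_{ji}=D_i\,dV_{ij}-D_j\,dH_{ij},
$$
and this pair contributes $D_i^2-D_j^2$. The remaining entries are
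$dY_{ij}=D_i\,dH_{ij}$ or $dY_{ji}=D_i\,dV_{ij}$, with $i\leq n<j$, and there are
$N-1+K-2n$ of them for each $i$. Multiplying by the mass of $\mathcal{V}_{n,K}$ and
dividing by $2^{n}$ gives $\lambda$. Finally, $w$ is homogeneous of degree $M-n$, so
$w(\bD)(d\bD)=r^{M-1}dr\,w(\boldsymbol{\ell})(d\boldsymbol{\ell})$. Comparison with
$(d\bY)=r^{M-1}dr\,(d\bU)$ gives $\nu$.
\end{proof}

\section{Central case}\label{sec:central}

\begin{cor}
If $\bmu=\mathbf{0}$, then for every generator
$$
  dF_{\bW}(\bW)=\frac{\Gamma[M/2]}{2\pi^{M/2}|\Sig|^{K/2}}
  \left(\tr\Sig^{-1}\bW\bW'\right)^{-M/2}\nu(d\bW).
$$
\end{cor}

\begin{proof}
Here $x=0$, so (\ref{eq:taylor}) is not needed and only the term $t=0$ of
(\ref{eq:shape}) is present. Rescale $r$ and use
$\int_0^\infty s^{M-1}h(s^2)\,ds=\Gamma[M/2]/(2\pi^{M/2})$, which expresses that
(\ref{eq:model}) has integral one.
\end{proof}

The central case also shows that the corrections to DC are forced. The formula printed
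there is (\ref{eq:shape}) with another parameter-free factor in place of $\nu$, and
with $m+n=Nn-1$ in place of $M$ in the power of $r$. Take $\bmu=\mathbf{0}$,
$\Sig=\sigma^2\bI$ and $h$ Gaussian. The printed expression is then $\sigma^{Nn-1-M}$
times a measure that does not depend on $\sigma$. It can have mass one for all $\sigma$
only if $Nn-1=M$. As $n$ divides $M$, this forces $n=1$, and then $K=1$. Hence for
$K\geq2$ no choice of a parameter-free base measure makes the printed formula true.

The printed constant, both there and in Theorem 2.2 of DC, comes from assigning a
finite value to
$$
  \int|\bD|^{N+K-3n}\prod_{i<j}(D_i^2-D_j^2)\,(d\bD).
$$
This is the integral of a positive homogeneous function over a cone, so it diverges.
In fact $\bD$ is a function of $\bR$, and no integration over $\bD$ is called for.

\section{Particular models}\label{sec:models}

In this section $N\geq3$, since two landmarks have only one reflection shape. We write
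$a=\tr\Sig^{-1}\bW\bW'$.

\begin{lem}\label{lem:conv}
Suppose that $h$ is holomorphic for $\operatorname{Re}z>0$ and that, for some
$\varepsilon>0$, $h(z)=O(|z|^{-M/2-\varepsilon})$ as $z\to\infty$ in the sector
$|\arg z|<\varepsilon$. Then (\ref{eq:taylor}) holds, and (\ref{eq:shape}) converges
absolutely for $\nu$-almost every $\bW$.
\end{lem}

\begin{proof}
The first assertion is immediate, and so is the second if $\bmu=\mathbf{0}$. Let
$\bmu\neq\mathbf{0}$, and put
$$
  \tau(\bS)=\tr\left[(\bA'\bS\bA)^{1/2}\right]=\max_{\bQ\in\mathcal{O}(K)}\tr\bA'\bY\bQ .
$$
Since $|x|\leq2\tau(\bS)$, Lemma \ref{lem:swap} gives
$P_t(\bS)\leq(2\tau(\bS))^{2t}/(2t)!$ for almost every $\bY$, and so for every $\bY$ by
continuity. By the Cauchy--Schwarz inequality, $\tau=\tau(\bW\bW')<\sqrt{a\omega}$
unless $\bW\bW'$ is proportional to $\bmu\Tht^{-1}\bmu'$. This excludes a single value
of $\bW\bW'$, which is a $\nu$-null event.

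Fix $\rho$ with $\tau<\rho<\sqrt{a\omega}$. The closed disc with centre $ar^2+\omega$
and radius $2r\rho$ lies in $\operatorname{Re}z>0$; let $B(r)$ be the maximum of $|h|$
on it. Cauchy's estimate gives
$$
  r^{2t}\,|h^{(2t)}(ar^2+\omega)|\,P_t(\bW\bW')\leq(\tau/\rho)^{2t}B(r).
$$
The function $B$ is continuous on $[0,\infty)$. For large $r$ the disc lies in the
sector, so $B(r)=O(r^{-M-2\varepsilon})$. Multiply by $r^{M-1}$, integrate, and sum the
geometric series.
\end{proof}

The lemma applies, for example, to the Kotz generators $y^{T-1}\exp(-\beta y^{s})$ with
$\beta,s>0$, to the Pearson type VII generators $(1+y/\beta)^{-T}$ with $T>M/2$, and to
the logistic generator $e^{-y}(1+e^{-y})^{-2}$. For the Kotz type I model,
$$
  h(y)=\gamma\,y^{T-1}e^{-\beta y},\qquad
  \gamma=\frac{\beta^{T-1+M/2}\,\Gamma[M/2]}{\pi^{M/2}\,\Gamma[T-1+M/2]},
$$
the radial integrals are elementary when $T$ is a positive integer.

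\begin{cor}
For $T=1,2,\ldots$, the Kotz type I reflection shape has the law
$$
  dF_{\bW}(\bW)=\frac{\gamma\,\nu(d\bW)}{2|\Sig|^{K/2}}\sum_{t=0}^{\infty}
  \frac{\Gamma[M/2+t]\,P_t(\bW\bW')}{a^{M/2+t}}
  \left(-\frac{\partial}{\partial\beta}\right)^{T-1}
  \!\left[\beta^{t-M/2}e^{-\beta\omega}\right].
$$
\end{cor}

\begin{proof}
For the function $e^{-\beta y}$, the radial integral in (\ref{eq:shape}) equals
$$
  \tfrac12\,\Gamma[M/2+t]\,a^{-M/2-t}\,\beta^{t-M/2}e^{-\beta\omega}.
$$
Now $y^{T-1}e^{-\beta y}=(-\partial/\partial\beta)^{T-1}e^{-\beta y}$, and the
exponential decay allows differentiation under the integral sign.
\end{proof}

With $\beta=\frac12$, the values $T=1,2,3$ give the corrected densities of the Gaussian
model and of the two Kotz models that DC fit to the mouse vertebra data.

\end{document}
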